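# Scout-Tries: Tight Span Bounds for LCP-Aware Parallel String Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A search among $n$ strings is *LCP-aware* if its work is governed by $\ell$, the number of machine words in the longest prefix that the query shares with a stored string. In this paper, we determine the span of searching with $O(\ell)$ work on the randomized CRCW PRAM. When $\ell$ is at least the word size and at least $\log^{16}n$, this span is

$$\Theta\!\left(\log \ell\cdot\log\Big(2+\frac{\log n}{\log^2\ell}\Big)\right).$$

The upper bound comes from the *scout-trie*, a dynamic Monte Carlo dictionary whose space is linear in a preset bound on the total string length. Scout-tries also perform predecessor queries, prefix searches, insertions and deletions in $O(\log\ell+\sqrt{\log n})$ span and $O(\ell+\sqrt{\log n/\log\log n})$ work. These bounds use multiplication and hold w.h.p. against an oblivious adversary. Parallel zip-tries take $O(\log\ell+\log n)$ span and $O(\ell+\log n)$ work.

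The lower bound holds even for static membership with bounded error, unlimited space and unlimited local computation. For polylogarithmic word sizes, it shows that the additive $\sqrt{\log n}$ in the span cannot be reduced.

## 1 Introduction

A ***string dictionary*** stores a set of strings and answers membership, predecessor and prefix queries. Its classical implementation, the trie, stops reading a query as soon as the query departs from every stored string. The cost of a search therefore depends on the ***longest common prefix*** (LCP) of the query with the dictionary, which can be far shorter than the query itself.

On a word RAM, $\alpha$ characters are packed into each word. We measure all lengths in words, and write $\ell$ for the LCP length and $n$ for the number of strings. The sequential problem is well understood. Andersson and Thorup [2] perform searches and updates in $O(\ell+\tau)$ time, where

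$$\tau=\sqrt{\log n/\log\log n}.$$

For predecessor search in polynomial space, this is the best bound in terms of $\ell$ and $n$ alone [4].

In parallel, LCP-awareness conflicts with speed. An algorithm does not know $\ell$, so it cannot afford many processors until it has confirmed a long match. Two strings can be compared in $O(\log\ell)$ span and $O(\ell)$ work by doubling the length examined. For dictionaries, Eppstein, Gila, Goodrich and Kitagawa [12] introduced the parallel zip-trie, whose LCP-aware variant has $O(\log\ell+\log n)$ span. Their parallel string B-tree lowers the second term by a factor of $\log\log n$ for searches, at some cost in work.

Hashing removes the dependence on $n$. One can fingerprint prefixes of lengths $1,2,4,\dots$ and look each of them up in a table. However, each lookup must finish before the work is allowed to grow much further, and this gives $O(\log^2\ell)$ span. These results leave a basic question open: is an LCP-aware search among $n$ strings any less parallel than a comparison with one string?

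### Our Results.

We answer this question up to constant factors for $\ell\ge\max\{w,\log^{16}n\}$, where $w$ is the word size in bits. Let

$$\lambda=\lceil\log(\ell+2)\rceil,\qquad \Phi=\lambda\log\Big(2+\frac{\log n}{\lambda^2}\Big).$$

We introduce the ***scout-trie***, which decides membership and computes $\ell$ in $O(\Phi)$ span and $O(\ell+1)$ work w.h.p. (Theorem 4.1). We then prove that, in the range above, every LCP-aware membership structure needs $\Omega(\Phi)$ span (Theorem 5.1).

The answer changes at $\log\ell=\sqrt{\log n}$. Above this threshold, a whole dictionary is searched in the same $\Theta(\log\ell)$ span as a single string. When $\log\ell\le(\log n)^{1/2-\varepsilon}$ for a constant $\varepsilon>0$, the span is $\Theta(\log\ell\log\log n)$.

| Structure | Operations | Span | Work |
|---|---|---|---|
| Parallel zip-trie [12] | ordered queries, updates | $O(\lambda+\log n)$ | $O(\ell+\log n)$ |
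| Parallel string B-tree [12] | prefix search | $O(\lambda+\frac{\log n}{\log\log n})$ | $O(\ell+\log^2n)$ |
| Scout-trie | membership, LCP length | $O(\Phi)$ | $O(\ell+1)$ |
| Scout-trie | ordered queries, updates | $O(\Phi+\tau)\subseteq O(\lambda+\sqrt{\log n})$ | $O(\ell+\tau)$ |

The upper bound rests on two ideas. First, background processes that we call ***scouts*** sample parts of the query that we cannot yet afford to read. When we can afford a prefix, a scout has already found a stored prefix that differs from it in few positions, so the bits of its fingerprint are cheap to obtain. Second, collecting those bits into a memory address takes time, so we collect only as many as the current branch of the trie requires. The lower bound shows that the cost of forming addresses is unavoidable.

Scout-tries are a theoretical construction with large constants. Unlike zip-tries, they use multiplication, err with polynomially small probability, and take auxiliary space proportional to the total string length.

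### Related Work.

Appendix A discusses further prior work, including the origins of the techniques that we use.

## 2 A Review of Parallel Primitives

Our algorithms run on a common CRCW PRAM with $w$-bit words and the usual instructions, including multiplication, division and most significant bit. We are given in advance a bound $n$ on the number of stored strings and a bound $N\ge n$ on their total length. We assume that $n$ is sufficiently large and $w\ge\log N$, and we put $L=\lceil\log n\rceil$. Logarithms are binary. A string is presented by a pointer and a length, each of which fits in a word.

The term ***w.h.p.*** has the following meaning. Fix any constant $c$ in advance, and any sequence of at most $n^c$ operations that starts from the empty dictionary and is independent of our random bits. Then the claim holds for all of these operations together with probability at least $1-n^{-c}$.

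The alphabet has constant size at least two. We give characters nonzero codes and pad each string to a word boundary with at least one zero character. A string is then a sequence of words $x[1],\dots,x[|x|]$, and no string is a proper prefix of another.

**Fact 2.1** (Fich, Ragde and Wigderson [13]). *The first marked cell among $m$ cells can be found in $O(1)$ span and $O(m)$ work.*

By doubling, two strings with LCP length $\ell$ can therefore be compared in $O(\lambda)$ span and $O(\ell+1)$ work.

**Fact 2.2.** *Any $g\le w$ bits held in separate cells can be packed into one word in $O(1)$ span and $O(g2^g)$ work.*

To see this, assign $g$ processors to test each of the $2^g$ possible patterns. Exactly one pattern survives. A precomputed table of size $2^g$ then also gives the parity of the bits.

The next lemma is a form of Ragde's approximate compaction [19]. We prove it in Appendix B.

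**Lemma 2.3.** *Suppose that at most $r$ of $m$ cells are marked, and let $z=\lceil r^2\log m\rceil+2$. In $O(1)$ span and $O(m)$ work, the marked cells can be copied to distinct slots of an otherwise empty array of size at most $\min\{m,z^4\}$.*

We use two sequential structures as black boxes.

**Fact 2.4** (Dietzfelbinger and Meyer auf der Heide [10]). *There is a hash table for up to $M$ keys of $O(\log M)$ bits that uses $O(M)$ words and has read-only, constant-time lookups. In any fixed sequence of polynomially many updates, all take constant time, except with probability $M^{-c}$ for any desired constant $c$.*

We always take $M\ge\sqrt N$, so keys may have $O(\log N)$ bits and failures are polynomially unlikely in $N$. Records with the same key are kept in a doubly linked list, and a lookup returns the head of that list.

**Fact 2.5** (Andersson and Thorup [2]). *A set of $O(n)$ keys of $O(1)$ words each can be maintained deterministically in $O(n)$ words, with updates and predecessor and successor searches in $O(\tau)$ worst-case time.*

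Finally, let $h_1,h_2,\dots$ be independently chosen, strongly universal hash functions from words to $b=O(w)$ bits. Each takes constant space and evaluation time [9]. The ***fingerprint*** of $x$ on a set $Q$ of positions is

$$F_Q(x)=\bigoplus_{q\in Q}h_q(x[q]).$$

If $Q\ne Q'$, or if $x$ and $y$ differ somewhere on $Q=Q'$, then $F_Q(x)\oplus F_{Q'}(y)$ is uniformly distributed. We also have the identity

$$F_Q(x)=F_Q(y)\oplus\bigoplus_{q\in Q:\ x[q]\ne y[q]}\big(h_q(x[q])\oplus h_q(y[q])\big).\tag{1}$$

## 3 The Scouting Paradigm

In this section, we solve the central problem of an LCP-aware search, which is to learn how much of the query we can afford to read.

A ***checkpoint*** of level $j$ is a sequence of $2^j$ words that is a prefix of at least two stored strings. Let $P_j$ be the set of these checkpoints. For a query $x$, let $J$ be the least $j\ge0$ such that $x$ has no prefix in $P_j$. If $J\ge1$, then $2^{J-1}\le\min\{\ell,N/2\}$. Hence $J\le\lambda$, $J\le\log N$, and $2^J=O(\ell+1)$.

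**Theorem 3.1.** *Using $O(N)$ words, we can compute $J$ in $O(\Phi)$ span and $O(\ell+1)$ work w.h.p.*

The algorithm runs in ***stages*** $j=0,1,\dots,J$. Stage $j$ either finds the checkpoint $x[1..2^j]$ or reports that there is none, which it does immediately if $|x|<2^j$.

### Checkpoints and Samples.

Each level $j\le\log N$ has its own independent randomness and its own parameters

$$\Lambda=\max\{L,j\},\qquad b=c'\Lambda,\qquad \gamma=\lceil\log\Lambda\rceil,\qquad R=4^\gamma,\qquad g=\lfloor j/2\rfloor,$$

where $c'$ is a sufficiently large integer constant. Fingerprints at this level have $b$ bits. The level is ***high*** if $j\ge60\log L$, and ***low*** otherwise. At a high level, $2^j\ge\Lambda^{60}$.

Let $Q_0=\{1,\dots,2^j\}$. At a high level we also choose samples

$$Q_0\supset Q_1\supset\dots\supset Q_s,\qquad s=\lfloor j/(2\gamma)\rfloor\ge1.$$

To form $Q_{a+1}$, cut $Q_a$ into runs of $R$ consecutive elements and independently keep one uniformly random element of each run. Thus $|Q_a|=2^{j-2a\gamma}$ and $|Q_s|<R$. At a low level, put $s=0$. We abbreviate $F_{Q_a}$ to $F_a$.

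The ***weight*** $W(v)$ of a checkpoint $v$ is the number of stored strings that begin with $v$. Its ***class*** is $\lfloor\log W(v)\rfloor$. For $j\ge1$, its ***parent*** is its prefix in $P_{j-1}$. The record for $v$ holds its weight, its parent, its fingerprints $F_0(v),\dots,F_s(v)$, and a pointer to a stored string that begins with $v$. We file the record in the following hash tables of its level.

- For $0\le a\le s$, table $H_a$ files $v$ under $F_a(v)$.
- At a high level, for $0\le t\le\lceil\log(b/g)\rceil$, table $T_t$ files $v$ under a triple: its parent, its class, and the first $\min\{b,g2^t\}$ bits of $F_0(v)$.

Level $j$ has at most $N/2^j$ checkpoints and $O(j+1)$ tables. Its records and tables take $O((j+1)(N/2^j+\sqrt N))$ words. Its samples, hash functions and parity table take $O(2^j)$ words. The sum over all levels is $O(N)$.

**Lemma 3.2.** *W.h.p., the following hold at every level $j$, for all strings $x,y$ of length at least $2^j$ that occur in the operation sequence.*

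*(a) If $F_a(x)=F_a(y)$, then $x$ and $y$ agree on $Q_a$.*

*(b) If $a<s$ and $x$ and $y$ agree on $Q_{a+1}$, then they differ in at most $Rb$ positions of $Q_a$.*

*Proof.* Fix $x,y,j,a$ and condition on $Q_a$. Statement (a) fails with probability at most $2^{-b}$. For (b), suppose that the runs of $Q_a$ contain $r_1,r_2,\dots$ differences, with sum greater than $Rb$. The probability that $Q_{a+1}$ misses all of them is $\prod_i(1-r_i/R)\le e^{-b}$. There are $O(n^{2c})$ pairs of strings, and $\sum_j(j+1)2^{-c'\max\{L,j\}}=O(L^2n^{-c'})$. A union bound finishes the proof. ∎

From now on we assume that (a) and (b) hold.

### Our Scouts.

Each high level $j$ with $2^j\le|x|$ has a scout, which runs ***phases*** $a=s,s-1,\dots,1$. Phase $a$ computes $F_a(x)$ and looks it up in $H_a$. If the lookup fails, then $x$ has no prefix in $P_j$, and the scout reports this and stops. Otherwise it obtains a checkpoint that agrees with $x$ on $Q_a$.

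Phase $s$ computes its fingerprint directly, with a binary tree of XORs. Each later phase $a$ starts with a checkpoint $y$ that agrees with $x$ on $Q_{a+1}$. It marks the positions of $Q_a$ where $x$ and $y$ differ, of which there are at most $Rb=O(\Lambda^3)$. Lemma 2.3 places them in an array of size $O(\min\{|Q_a|,\Lambda^{28}\})$. The phase then evaluates (1) with a binary tree, using the stored value $F_a(y)$. Every phase therefore takes $O(|Q_a|)$ work and at most $c_0\gamma$ steps, for some constant $c_0$.

We interleave the scouts with the stages. After each successful stage $i$ comes ***tick*** $i$, during which the scouts run in parallel for $c_0$ steps. The scout of level $j$ executes phase $a$ during the $\gamma$ ticks

$$j-a\gamma,\ \dots,\ j-(a-1)\gamma-1.$$

**Lemma 3.3.** *Tick $i$ takes $O(1)$ span and $O(2^i)$ work. When a high stage $j$ with $2^j\le|x|$ begins, its scout has either shown that $x$ has no prefix in $P_j$, or found a checkpoint in $P_j$ that differs from $x[1..2^j]$ in at most $Rb$ positions.*

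*Proof.* Suppose that scout $j$ is in phase $a$ during tick $i$. Then $j>i\ge j-a\gamma\ge j/2$, and so

$$|Q_a|=2^{j-2a\gamma}\le2^{2i-j}.$$

It thus suffices to give $O(2^{2i-j})$ processors to scout $j$, for each $j$ with $i<j\le2i$. These ranges have geometrically decreasing sizes and total size $O(2^i)$. A processor finds its scout from the most significant bit of its index.

Phase 1 of scout $j$ ends with tick $j-1$. Unless the scout has stopped, it then holds a checkpoint that agrees with $x$ on $Q_1$, and Lemma 3.2(b) applies. ∎

### Searching with Short Addresses.

A low stage computes $F_0(x)$ with a binary tree and looks it up in $H_0$. This takes $O(2^j)$ work and $O(j+1)$ span. For a low level $j\ge1$, this span is $O(\log L)=O(\log(2+L/j^2))$.

A high stage may not have time to bring all $b$ bits of the fingerprint together. For $j<J$, write $v_j=x[1..2^j]$. At a high level, call the other checkpoints with the same parent and class as $v_j$ its ***rivals***. Let $\beta_j$ be the least number of leading bits that distinguish $F_0(v_j)$ from the fingerprint of every rival, capped at $b$.

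**Lemma 3.4.** *A high stage $j$ can be performed in $O(2^j)$ work. Its span is*

$$O\big(\log(2+L/j^2)+\log(2+\beta_j/j)\big)$$

*if $j<J$, and $O(\log L)$ if $j=J$.*

*Proof.* If the scout has reported that there is no checkpoint, we are done. Otherwise, compare $x[1..2^j]$ with the scout's checkpoint, and compact the differences into $O(\Lambda^{28})$ slots.

Next, evaluate each of the $b$ bits of (1) separately. For each bit, use a parity tree of fan-in $g$ whose nodes are implemented by Fact 2.2. The work is

$$O(b\,\Lambda^{28}g2^g)=O(\Lambda^{30}2^{j/2})=O(2^j).$$

The span is $O(\log\Lambda/\log j)$. This is $O(1)$ if $j\ge L^{1/3}$ and $O(\log L)$ otherwise, so in both cases it is $O(\log(2+L/j^2))$.

The bits of $F_0(x)$ now lie in $b$ separate cells. Pack copies of them into pieces of $g$ bits, again by Fact 2.2. Then run rounds $t=0,1,\dots,\lceil\log(b/g)\rceil$. At the start of round $t$, the first piece holds the first $\min\{b,g2^t\}$ bits. A round has three steps.

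1. For all of the at most $L$ classes in parallel, look up in $T_t$ the triple formed by $v_{j-1}$, the class, and the first piece.
2. Compare the fingerprint of each returned checkpoint with $F_0(x)$, using one processor per bit. If one matches, return that checkpoint.
3. Concatenate adjacent pieces in pairs.

Each round takes $O(1)$ span and $O(Lb)$ work, so the rounds take $O(2^j)$ work in total. A returned checkpoint is correct by Lemma 3.2(a). If $j<J$, then $v_j$ is alone under its key as soon as $g2^t\ge\beta_j$, so it is found within $O(\log(2+\beta_j/j))$ rounds. If all $O(\log L)$ rounds fail, we report $j=J$. ∎

A stage needs many bits only when it discards much of the dictionary, apart from random fluctuations. This bounds the total.

**Lemma 3.5.** *W.h.p., the sum of $\beta_j$ over the high levels $j<J$ is $O(L+\lambda)$.*

*Proof.* Let $\Delta_j=\log(W(v_{j-1})/W(v_j))$. These values telescope to at most $L$. Each rival of $v_j$ has weight more than $W(v_j)/2$, so there are at most $2^{\Delta_j+1}$ rivals. For each integer $e\ge0$, it follows that $\Pr[\beta_j>e]\le2^{\Delta_j+1-e}$.

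Let $X_j=\max\{0,\beta_j-\lceil\Delta_j\rceil-1\}$. Then $\Pr[X_j>e]\le2^{-e}$, which gives $\mathbb E[2^{X_j/2}]<6$. The checkpoints and their weights are fixed by the operation sequence, and different levels use independent hash functions. The $X_j$ are therefore independent, and

$$\Pr\Big[\sum_jX_j\ge6\lambda+2c'L\Big]\le6^\lambda\,2^{-3\lambda-c'L}\le n^{-c'}.$$

A union bound over the operations completes the proof. ∎

*Proof of Theorem 3.1.* The stages and ticks take $O(\sum_{j\le J}2^j)=O(\ell+1)$ work. Put $\beta_j=0$ wherever it is undefined. Up to a constant factor, the span is at most

$$\log L+\sum_{j=1}^{\lambda}\big(\log(2+L/j^2)+\log(2+\beta_j/j)\big).$$

Replacing $j$ by $\lambda$ in the two denominators lowers the $j$th summand by at most $3\log(\lambda/j)$, and $\sum_{j\le\lambda}\log(\lambda/j)=O(\lambda)$. By concavity, the expression is therefore at most

$$\log L+O(\lambda)+\lambda\log\Big(2+\frac{L}{\lambda^2}\Big)+\lambda\log\Big(2+\frac{\sum_j\beta_j}{\lambda^2}\Big).$$

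The last term is $O(\Phi)$ by Lemma 3.5. Finally, $\log L=O(\Phi)$, because either $\lambda\ge\log L$ or $\log(L/\lambda^2)=\Omega(\log L)$. ∎

## 4 Scout-Tries

A scout-trie combines the structure of Section 3 with a hashed compact trie and a sorted, doubly linked list of the stored strings. A prefix search returns the first and last matching strings in this list, or reports that there are none.

**Theorem 4.1.** *In the model of Section 2, a scout-trie uses $O(N)$ words, and w.h.p. it performs the following operations correctly and within the stated bounds.*

*(a) It decides membership and computes $\ell$ in $O(\Phi)$ span and $O(\ell+1)$ work.*

*(b) It performs predecessor, successor and prefix searches, insertions and deletions in $O(\Phi+\tau)$ span and $O(\ell+\tau)$ work.*

Since $\log(2+y^2)=O(1+y)$ for $y\ge0$, we have $\Phi=O(\lambda+\sqrt{\log n})$.

**Corollary 4.2.** *In the same model, all of these operations take $O(\lambda+\sqrt{\log n})$ span and $O(\ell+\tau)$ work w.h.p.*

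### Search Operations.

Consider the compact trie of the stored strings, treating each word as a letter. It has $O(n)$ nodes, and every internal node other than the root has at least two children. Each node $u$ stores its string depth $d(u)$, its parent, its number of children, and pointers $\mathrm{first}(u)$ and $\mathrm{last}(u)$ to the smallest and largest strings below it.

The ***handle*** of a non-root node is the string of its parent, extended by the first word on the edge between them. A hash table files each node under the fingerprint of its handle, taken over all positions of the handle. These fingerprints use $N$ fresh hash functions and $\Theta(\log N)$ bits. W.h.p., they are distinct on all distinct prefixes of length at most $N$ of the strings in the operation sequence. One instance of Fact 2.5, the ***edge dictionary***, also files each non-root node under the pair (parent, first word of its edge).

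Assume that the dictionary is nonempty. To search for $x$, first compute $J$ by Theorem 3.1. Every handle that is a prefix of $x$ has length at most $2^J$. Otherwise, its node would have a branching parent of depth at least $2^J$, and $x[1..2^J]$ would be a checkpoint.

Compute the fingerprints of all prefixes of $x$ of length at most $2^J$ by a prefix-XOR computation, and look them up in parallel. This takes $O(\lambda)$ span and $O(\ell+1)$ work. The nodes found form a path down from the root. Let $u$ be the deepest of them, or the root if none is found.

Compare $x$ with $\mathrm{first}(u)$ by doubling. Strings outside the subtree of $u$ do not begin with its handle, and no child of $u$ has a handle that is a prefix of $x$. The comparison therefore returns exactly $\ell$, and $x$ is stored if and only if $x=\mathrm{first}(u)$. This proves part (a).

If $x$ is not stored, we find its place in the list as follows.

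1. If $\ell<d(u)$, then $x$ leaves the trie inside the edge into $u$. It belongs immediately before $\mathrm{first}(u)$ or immediately after $\mathrm{last}(u)$, and the comparison tells us which.
2. If $\ell=d(u)$, search the edge dictionary for $(u,x[\ell+1])$ to find a neighboring child $v$ of $u$. Then $x$ belongs immediately after $\mathrm{last}(v)$ if $v$ precedes it, and immediately before $\mathrm{first}(v)$ otherwise.

This adds $O(\tau)$ span and work. A prefix search for $x$ consists of searches for $x$ and for $x\top$, where $\top$ is an extra, largest character. The LCP lengths of these two queries differ by $O(1)$ words.

### Update Operations.

An update begins with a search. To insert a new string $x$, link it into the list and add a leaf. In case 1, first split the edge into $u$ at depth $\ell$. The new internal node takes over the old handle of $u$ and copies its first and last pointers.

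To delete $x$, remove its leaf. If this leaves a non-root parent with one child, splice out the parent and pass its handle to that child, which we find in the edge dictionary.

In either case, only $O(1)$ entries change in the hash table and the edge dictionary. New handles have length $\ell+1$, so their fingerprints take $O(\lambda)$ span and $O(\ell+1)$ work.

The search has also found all $O(\ell+1)$ ancestors of the leaf, and we repair their pointers in parallel. On insertion, a first pointer to the successor of $x$, or a last pointer to its predecessor, is redirected to $x$. Deletion reverses this rule.

It remains to maintain the checkpoints. Only the prefixes $x[1..2^j]$ with $2^j\le\ell$ are affected, where $\ell=|x|$ for a deletion. Different levels have separate tables and record pools, so we treat these levels in parallel. At level $j$, compute all $F_a(x)$ with binary trees, and look up $F_0(x)$ in $H_0$.

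- On insertion, increment the weight if the record exists. Otherwise, exactly one stored string had this prefix, so create a record of weight two that points to $x$. Its parent is the record found or created at level $j-1$, if $j\ge1$.
- On deletion, decrement the weight if the record exists, and discard the record if its weight becomes one. A surviving record is pointed at whichever list neighbor of $x$ has the longer LCP with $x$.

Finally, insert, move or remove the record in the $O(j+1)$ tables of its level. Level $j$ takes $O(j+1)$ span and $O(2^j)$ work, which gives $O(\lambda)$ span and $O(\ell+1)$ work overall. This completes the proof of Theorem 4.1. ∎

## 5 A Matching Lower Bound

We prove the lower bound in a model stronger than the one used above. All strings have $K$ words. The ***data array*** is any function of the stored set $S$ and the random bits, and it may have any number of $w$-bit cells. The data array and the query are read-only. There is also an initially blank ***work memory***, whose cells have unlimited size. Processors have unlimited state and computing power, and their programs may depend on $n$, $K$, $w$ and the random bits.

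Before each step, a ***scheduler*** inspects all processor states and the whole work memory. It either halts with an answer, or selects a nonempty set of processors and hands each of them a number in $\{1,\dots,K\}$. Processors are used for the first time in order of their indices. Each selected processor reads one cell of any kind, changes state, and may write one work cell. Write conflicts are resolved by priority. The span is the number of steps, and the work is the total number of selections.

In particular, processor allocation is free. A search that writes to its data structure can keep its changes in the work memory with constant overhead.

**Theorem 5.1.** *For every constant $C$ there is a constant $\delta>0$ such that the following holds for all sufficiently large $n$ and all $K\ge\max\{w,\log^{16}n\}$. Consider a membership structure for sets of at most $n$ strings of $K$ words. Suppose that, for every set and query, with probability at least $2/3$ it answers correctly using at most $C(\ell+\sqrt K)$ work. Then, for some set $S$ and query $x\in S$, its span is at least*

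$$\delta\log K\cdot\log\Big(2+\frac{\log n}{\log^2K}\Big)$$

*with probability at least $1/12$.*

The query in the conclusion has $\ell=K$, so this matches Theorem 4.1(a). The hypothesis allows $O(\ell+\log^8n)$ work. By Markov's inequality, it also covers Las Vegas structures with such expected work.

**Corollary 5.2.** *For $w=\log^{O(1)}n$, no membership structure achieves both $O(\ell)+\log^{O(1)}n$ work and $O(\log\ell)+o(\sqrt{\log n})$ span w.h.p.*

*Proof.* Take $\log K=\lceil\eta\sqrt{\log n}\rceil$. Theorem 5.1 gives span $\Omega(\eta\log(1/\eta)\sqrt{\log n})$, whereas the claimed span is $(O(\eta)+o(1))\sqrt{\log n}$. A small enough constant $\eta$ gives a contradiction. ∎

### The Hard Instances.

We use only two word values, called 0 and 1, apart from a fixed final word. Let

$$\varepsilon=1/64,\qquad A=\max\{2,\lceil3C/\varepsilon\rceil\},\qquad m_i=A^i\lceil\sqrt K\rceil.$$

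Let $h=\Theta(\log K)$ be the largest integer with $2m_h<K$. Each string begins with consecutive ***blocks*** of lengths $m_1,\dots,m_h$ and continues with zeros. The first $i$ blocks have total length at most $2m_i$.

Put $d=\lfloor\log n/\log^2K\rfloor$. We define a delay $\theta$, together with distributions $\mathcal Y$ and $\mathcal N_i$ on pairs $(S,x)$.

**If $d<64$,** let $\theta=0$, and let $S$ contain only the all-zero string. Under $\mathcal Y$, the query is that string. Under $\mathcal N_i$, it has a single 1, at a uniformly random position of block $i$.

**If $d\ge64$,** let $\theta=\lfloor\log d\rfloor-5$. Let $U_i$ be the set of binary blocks of length $m_i$ with exactly $d$ ones. Independently choose uniformly random functions $f_i:U_i\to\{0,1\}$ and uniformly random query blocks $x_i\in U_i$. Let $S$ consist of all strings whose $i$th block lies in $f_i^{-1}(1)$ for every $i$. Since $h\le\log K$, we have $|S|\le K^{dh}\le n$. The distribution $\mathcal Y$ conditions on $f_j(x_j)=1$ for all $j$. The distribution $\mathcal N_i$ conditions on $f_i(x_i)=0$, and on $f_j(x_j)=1$ for all $j\ne i$.

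In both cases, $x\in S$ under $\mathcal Y$, while $x\notin S$ and $\ell\le2m_i$ under $\mathcal N_i$. Also, $\theta+1=\Omega(\log(2+\log n/\log^2K))$.

For a run of the search, let $t_i\ge0$ be the last time at which the total work is at most $\varepsilon m_i$. If the run halts within this budget, $t_i$ is its halting time. Whether $t=t_i$ is determined by the first $t$ steps, since they determine the scheduler's next decision. For $1\le i<h$, define the event

$$G_i:\quad t_{i+1}\le t_i+\theta,\ \text{ and the run does not halt at time } t_{i+1}\text{ with the answer “no.”}$$

Informally, $G_i$ says that the search quickly commits to block $i$ being a match, either by accepting or by spending more work than a mismatch would allow. We show that such a quick commitment is almost uninformed.

**Lemma 5.3.** $\Pr_{\mathcal Y}[G_i]\le\Pr_{\mathcal N_i}[G_i]+1/6$.

### The Cost of Forming an Address.

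*Proof of Lemma 5.3.* Fix the algorithm's random bits, and write $m=m_i$. Call the first $t_i$ steps of a run its ***opening***. The opening reads at most $\varepsilon m$ cells.

Suppose first that $d<64$. Then $G_i$ is determined by the opening. The opening on the all-zero query reads the random position of the 1 with probability at most $\varepsilon$. If it does not, the openings on the two queries coincide. This proves the lemma in this case.

Now suppose that $d\ge64$. Fix $f_j$ and $x_j$, with $f_j(x_j)=1$, for all $j\ne i$. Write $U=U_i$, $f=f_i$ and $y=x_i$. Take $f$ and $y$ to be independent and uniform. Then $\mathcal Y$ and $\mathcal N_i$ correspond to conditioning on $f(y)=1$ and on $f(y)=0$, each of which has probability $1/2$.

*Step 1: the opening misses many ones.* Call a run ***quiet*** if its opening reads at most $d/2$ of the ones of $y$. For fixed $f$, each newly read position of $y$ holds a 1 with conditional probability at most $d/(m-\varepsilon m)\le2d/m$. The expected number of ones read is thus at most $2\varepsilon d$. By Markov's inequality, the run fails to be quiet with probability at most $4\varepsilon$. Hence

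$$\Pr_{\mathcal Y}[\text{not quiet}]\le8\varepsilon=1/8.\tag{2}$$

*Step 2: quiet runs have a short joint description.* Define $\psi_f:U\to\{0,1\}$ by setting $\psi_f(y)=1$ exactly when the run on $(f,y)$ is quiet and satisfies $G_i$. We describe the whole function $\psi_f$ by a tape of words from the data array. Addresses are not recorded, because a decoder can compute each one from the earlier part of the tape.

Go through the sets $Y\subseteq\{1,\dots,m\}$ with $|Y|\le d/2$ in a fixed order. For each $Y$, simulate the opening on the block whose ones are exactly $Y$, and record the at most $K$ data words that it reads.

Then follow $\theta$ further steps for all possible blocks at once. For each of the processors $1,\dots,K$, keep a set of candidate states, and for each work cell keep a set of candidate values. At the end of the opening, these sets are singletons. To advance one step, consider every processor, every candidate state, and every number that the scheduler might hand it.

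- If the processor would read a data cell, record that word on the tape and use it as the value read.
- If it would read a query cell or a work cell, consider every candidate value. A query cell has at most two.

Add all resulting states and written values to the candidate sets, and retain the old candidates.

If all sets have size at most $a\ge2$ before a step, then they have size at most $a+K^2a^2\le K^3a^2$ after it. By induction, their sizes after $r$ steps are at most $K^{2^{r+2}-3}$. Step $r+1$ therefore records at most $K^{2^{r+2}-1}$ words. Including the opening, the number of words recorded for one set $Y$ is at most

$$K^{2^{\theta+1}}\le K^{d/16}.$$

We claim that the tape determines $\psi_f$. The run on $y$ is quiet if and only if some subset $Y$ of its ones, with $|Y|\le d/2$, has a simulated opening that reads no other 1 of $y$. In that case, the simulated opening is also the opening on $y$. The event $G_i$ is determined by the run up to time $\min\{t_{i+1},t_i+\theta\}$. Until then, the work is at most $\varepsilon m_{i+1}\le K$, so only processors $1,\dots,K$ take part. By induction on the steps, their actual states and the actual work-cell values are among the candidates for $Y$. Every data word that they read is therefore on the tape, which proves the claim.

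There are at most $(m+1)^{d/2}\le m^{5d/8}$ sets $Y$. After padding tapes to a common length, we see that all the functions $\psi_f$ lie in one family $\Psi$ with

$$\log|\Psi|\le w\,m^{5d/8}K^{d/16}.$$

On the other hand, $d\le\log n\le K^{1/16}\le m^{1/8}$, so $|U|\ge(m/d)^d\ge m^{7d/8}$. Using $m\ge\sqrt K$, $w\le K$ and $d\ge64$, we obtain

$$\frac{\log|\Psi|}{|U|}\le w\,K^{d/16}m^{-d/4}\le K^{1-d/16}\le K^{-3}.\tag{3}$$

*Step 3: a short description cannot predict $f$.* The values $\sigma_y=2f(y)-1$ are independent uniform signs. For any $\mu>0$, Jensen's inequality and the bound $\cosh\mu\le e^{\mu^2/2}$ give

$$\mathbb E\max_{\psi\in\Psi}\sum_y\sigma_y\psi(y)\le\frac1\mu\ln\sum_{\psi\in\Psi}\mathbb E\,e^{\mu\sum_y\sigma_y\psi(y)}\le\frac{\ln|\Psi|}{\mu}+\frac{\mu|U|}{2}.$$

By (3), the choice $\mu=K^{-3/2}$ makes this at most $2K^{-3/2}|U|$. Consequently,

$$\Pr_{\mathcal Y}[\psi_f(y)=1]-\Pr_{\mathcal N_i}[\psi_f(y)=1]=\frac{2}{|U|}\,\mathbb E\sum_y\sigma_y\psi_f(y)\le4K^{-3/2}\le\frac1{24}.$$

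Together with (2), this gives $\Pr_{\mathcal Y}[G_i]\le\Pr_{\mathcal N_i}[G_i]+1/24+1/8$. Averaging over the choices that we fixed proves the lemma. ∎

### Adding the Delays.

*Proof of Theorem 5.1.* Under $\mathcal N_i$, with probability at least $2/3$ the search answers “no” using work at most

$$C(2m_i+\sqrt K)\le3Cm_i\le\varepsilon m_{i+1}.$$

Such a run halts at time $t_{i+1}$, so $\Pr_{\mathcal N_i}[G_i]\le1/3$. By Lemma 5.3, $\Pr_{\mathcal Y}[G_i]\le1/2$. Under $\mathcal Y$, the answer “no” has probability at most $1/3$. Hence

$$\Pr_{\mathcal Y}[\,t_{i+1}-t_i\ge\theta+1\,]\ge1-\tfrac12-\tfrac13=\tfrac16\qquad(1\le i<h).$$

The fraction of indices $i$ with this delay lies in $[0,1]$ and has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/12$. In that event, the span is at least

$$\frac{(h-1)(\theta+1)}{12}=\Omega\!\left(\log K\cdot\log\Big(2+\frac{\log n}{\log^2K}\Big)\right).$$

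By averaging, some fixed pair $(S,x)$ in the support of $\mathcal Y$ has the same property. ∎

## 6 Future Work

Our upper bound is randomized, and we do not know whether a deterministic dynamic dictionary can match it. We also do not know whether the same span is possible with the very small metadata of a zip-trie, or without concurrent writes. Theorem 5.1 concerns membership, so it leaves open whether the extra $\tau$ in the span of ordered operations is needed when $\Phi=o(\tau)$. Finally, we have not implemented scout-tries. A simpler form of scouting might reduce the number of synchronization rounds in practical LCP-aware searching or sorting.

## A Related Prior Work

The closest work is that of Eppstein, Gila, Goodrich and Kitagawa [12], from which we take the problem. They give a general method for making the comparisons in a linked search structure parallel and LCP-aware. Its span is $O(\log\ell)$ plus a term proportional to the number of nodes visited. Ellert, Fischer and Sitchinava [11] study LCP-aware parallel sorting, for which they use prefix doubling with Karp–Rabin fingerprints [18].

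Parallel queries to a static text index were studied by Jekovec and Brodnik [17], by Fischer, Köppl and Kurpicz [14], and by Christiansen and Farach-Colton [8]. The last of these papers achieves $O(\log m)$ time and $O(m)$ work for a pattern of length $m$. The work in these results depends on the full pattern length. Once $J$ is known, our trie lookup follows the same general approach of probing prefix fingerprints in parallel. Hashing one handle per trie edge is familiar from z-fast tries [6].

That strings agreeing on a random sample are close in Hamming distance is the principle behind bit-sampling locality-sensitive hashing [16]. Narrowing a search to ever smaller Hamming clusters goes back to dictionaries on the AC⁰ RAM [1, 15]. Our contribution is to run this narrowing ahead of the search, at many scales at once, within a work budget that is not known in advance. This avoids computing each fingerprint from scratch, which would be slow because the parity of $m$ bits takes $\Omega(\log m/\log\log m)$ time with polynomially many processors [5]. Charging a branch to the logarithm of a weight ratio is standard in biased searching [7]. Here that quantity sets the length of an address.

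The recurrence for the number of processor states in Lemma 5.3 follows Beame's counting method for concurrent-write machines [3]. Step 3 of that proof is the standard maximal inequality for a finite family of functions. The new element is the use of the LCP-aware work bound to restart the count at each of $\Theta(\log\ell)$ scales, so that the delays add up.

## B Omitted Compaction Proof

**Lemma B.1** (Same as Lemma 2.3). *Suppose that at most $r$ of $m$ cells are marked, and let $z=\lceil r^2\log m\rceil+2$. In $O(1)$ span and $O(m)$ work, the marked cells can be copied to distinct slots of an otherwise empty array of size at most $\min\{m,z^4\}$.*

*Proof.* If $m<z^4$, leave every marked cell in its own position. Assume from now on that $m\ge z^4$.

We first show how to compact an array of $m'\le m$ items, at most $r$ of them marked, into $z$ slots in $O(1)$ span and $O(m'z+z^2)$ work. The product of the positive differences between marked indices is at most

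$$m^{r^2}<2^{z-1}\le\mathrm{lcm}(1,\dots,z).$$

Hence some modulus $p\le z$ divides none of these differences. For every $p\le z$ and every residue class modulo $p$, find the first marked item by Fact 2.1. A marked item that is not first in its class rules out $p$. Choose the first remaining modulus, and send each marked item to the slot given by its residue.

Now cut the $m$ cells into groups of $\lceil\sqrt m\rceil$, and mark each group that contains a marked cell. Compact the marked groups into $z$ slots. This leaves $z\lceil\sqrt m\rceil\le m$ cells, which we compact once more. The total work is $O(m+z^2\sqrt m)=O(m)$. ∎
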